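\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\unif}{\mathrm{unif}}
\newcommand{\D}{\mathcal{D}}

\title{Tight limitations of multi-layer Transformers\\ on function composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Peng and Wu proved that an $L$-layer decoder-only Transformer with $H$ heads of dimension $d$ and precision $p$ cannot perform $L$-sequential function composition on $n$ tokens when $Hdp\le n^{2^{-4L}}$. We raise the exponent to $1/L$ in two settings and give matching constructions in both.

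For their task, we count the $H$ query heads and the $G\le H$ key--value heads separately, and prove failure whenever $Hdp\,(Gdp)^{(L+1)/2}\le n^{1/L}/L^{O(L)}$. For constant $L$ we determine, up to a logarithmic factor, which pairs of budgets suffice on our hard instances. With a polylogarithmic key--value cache per token, the required number of heads is $\widetilde\Theta(n^{1/L})$. A slightly larger cache, or one more layer, makes it polylogarithmic.

With no restriction on the cache, we show that composing $L+1$ ordinary functions and counting the preimages of a point modulo $2$ takes width $\widetilde\Theta(n^{1/L})$ with $L$ layers and width $O(\log n)$ with $L+1$ layers. Both lower bounds hold on average.
\end{abstract}

\section{Introduction}

Most large language models are decoder-only Transformers \cite{Vas17}, in which a token attends only to the tokens up to itself. One attention layer can look up a value in the prompt, and a stack of layers can follow a chain of lookups. \emph{How much width does it take to make up for one missing layer?}

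For a single layer, communication complexity gives strong answers \cite{SHT23,PNP24}. For several layers, the first unconditional answer is due to Chen, Peng and Wu \cite{CPW}. Their task, $L$-sequential function composition, is easy with $L+1$ layers. They proved that $L$ layers fail on it when the \emph{width} $Hdp$ is at most $n^{2^{-4L}}$. Here $H$ is the number of heads, $d$ the head dimension, $p$ the precision and $n$ the prompt length. The bound is $n^{1/256}$ for two layers, and it is vacuous beyond $O(\log\log n)$ layers.

\paragraph{Reading vs.\ caching.} Width controls two resources: how much a token reads in a layer, and how much it leaves in the key--value cache for later tokens. Multi-query and grouped-query attention \cite{Sha19,Ain23} separate them by letting $H$ query heads share $G\le H$ key--value heads. A token then reads $O(Hdp)$ bits and caches $O(Gdp)$ bits per layer. The model of \cite{CPW} is the case $G=H$.

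\subsection{Our result}

Our first theorem concerns the task of \cite{CPW}. It has size parameters $m,n_1,\dots,n_{L-1}$ and is recalled in Definition~\ref{def:comp}.

\begin{theorem}[Sequential function composition]\label{thm:main}
Let $L,k,q\ge2$ be integers. Consider $L$-sequential function composition with
\begin{equation}\label{eq:par}
m=k^2q^{2L-3},\qquad n_\ell=kq^{L-1-\ell}\quad(1\le \ell\le L-2),\qquad n_{L-1}=q,
\end{equation}
so that $n=\Theta\big(k^Lq^{(L-1)(L+2)/2}\big)$. There is a distribution $\D$ on prompts with the following properties.
\begin{enumerate}
\item[(a)] An $L$-layer decoder with $Gdp\le q/(8L)^5$ and $Hdp\le k/(8L)^{2L}$ is correct with probability less than $1/3$ under $\D$.
\item[(b)] With $d=O(1)$ and $p=O(\log n)$, the task is solved on all prompts by $L+1$ layers with $G=H=1$, and by $L$ layers with $G=H=q$. On the support of $\D$ it is also solved by $L$ layers with $G=1$ and $H=k+1$.
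\end{enumerate}
\end{theorem}

Thus for constant $L$, up to a factor $O(\log n)$, an $L$-layer decoder can succeed on $\D$ exactly when it caches $q$ bits per token or reads $k$ bits per layer. Choosing $k$ and $q$ to fit a given model, and padding the front of the prompt, shows that $L$ layers fail whenever
\begin{equation}\label{eq:tradeoff}
Hdp\cdot(Gdp)^{(L+1)/2}\le n^{1/L}/L^{O(L)}.
\end{equation}
For constant $L$ and $Gdp=n^{o(1)}$ this gives $H\ge n^{1/L-o(1)}$. For $G=H$, taking $k=q$ gives the exponent $2/(L^2+3L-2)$, which is exact for those instances.

Part (a) limits the depth of the last token only. At the earlier positions, the keys and values of layers $2,\dots,L$ may be arbitrary functions of the prefix.

Our second theorem reaches the exponent $1/L$ for every $G$. The prompt lists ordinary one-argument functions $g_0,\dots,g_L$ in the order in which they are applied. The answer is the parity of the number of $x$ with $g_L\circ\dots\circ g_0(x)=1$ (Definition~\ref{def:parity}).

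\begin{theorem}[Preimage parity]\label{thm:parity}
Let $L\ge1$ and $R\ge2$, and consider preimage parity with ratio $R$, so that $2R^L\le n\le3R^L$.
\begin{enumerate}
\item[(a)] On uniformly random functions, an $L$-layer decoder with $Hdp\le R/(1600L)$ is correct with probability at most $\frac12+2^{-R/128}$.
\item[(b)] The task is solved exactly by $L$ layers of width $O(R\log n)$, and by $L+1$ layers of width $O(\log n)$.
\end{enumerate}
\end{theorem}

\paragraph{What remains open.} For every choice of parameters, $L$ layers of width $O(n^{1/L}\log n)$ solve the task of \cite{CPW} (Appendix~\ref{app}). When $G=H$, the best exponent over all parameter choices therefore lies between $2/(L^2+3L-2)$ and $1/L$. We do not close this gap. Like \cite{CPW}, we also rely on finite precision.

\subsection{Applications}\label{sec:app}

\subsubsection*{Application 1: Sharing key--value heads has a polynomial cost}

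At equal depth, it can take polynomially many query heads to compensate for a polylogarithmic reduction of the cache.

\begin{corollary}\label{cor:gqa}
For all constants $L,c\ge2$ there is a promise task with the following properties. An $L$-layer decoder with $G=H$ solves it in width $O(\log^{c+2}n)$. Among $L$-layer decoders with $Gdp\le\log^cn$, the least number of query heads that solves it is $n^{1/L}$ up to polylogarithmic factors.
\end{corollary}

\subsubsection*{Application 2: Depth and encoder separations at nearly logarithmic depth}

The first two applications in \cite{CPW} extend to exponentially larger depths.

\begin{corollary}\label{cor:depth}
Fix $c\ge1$, let $n$ be large, and let $1\le L\le\frac{\log n}{(c+2)\log\log n}$. Some task on at most $n$ tokens is solved in width $O(\log n)$ by a decoder with $L+1$ layers and by an encoder with $\lceil\log(L+1)\rceil+1$ layers, but by no $L$-layer decoder of width $\log^cn$.
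\end{corollary}

\subsubsection*{Application 3: Layers versus chain of thought}

\begin{corollary}\label{cor:cot}
In the setting of Theorem~\ref{thm:main}, let an $L'$-layer decoder generate $s$ tokens, the last being its answer. If $L's\le L$ and the size bounds in (a) hold, it succeeds with probability less than $1/3$. If $L's\ge L+1$, width $O(\log n)$ suffices.
\end{corollary}

\subsection{Technique overview}

\paragraph{Sequential composition.} We follow the plan of the indistinguishable decomposition in \cite{CPW}. One builds a product family of prompts, one table at a time. The versions of table $\ell$ are chosen to look alike to the last token for $\ell$ layers. The replies of the larger tables in layer $\ell+1$ are then shared among all versions, and so are cheap to fix. We make three changes.

First, we restrict each coordinate of the query to $q$ values and use only the tail of each table. In \cite{CPW}, the growth of the tables and the number of queries feed into each other, which makes the parameters doubly exponential. The restriction removes this feedback.

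Second, we record each version together with its cache in a short string, which we call a sketch. The caches are paid for by the factor $q$ alone, and the shared replies by the factor $k$ alone. This separates $G$ from $H$.

Third, we draw the versions independently from the law of the true table, conditioned on the sketch and on the larger tables. Every prompt in the family then has correctly distributed tables. An entropy bound shows that the family visits the next table almost uniformly.

\paragraph{Preimage parity.} Here we bound a correlation by repeated Cauchy--Schwarz, as Babai, Nisan and Szegedy do for multiparty protocols \cite{BNS92}. Each step duplicates one function and removes one layer. The two copies are then fixed, and their states are computed by a two-party protocol that is short compared with the preceding function. Each layer costs only a factor $O(LHdp)$ in prompt length.

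\subsection{Related work}

\paragraph{Multi-layer lower bounds.} The closest work is \cite{CPW}, and we know of no published improvement of its exponent. Ye et al.\ \cite{Ye26} adapt its proof to hybrids with linear attention, with exponent $2^{-4L-2}$. Arunachalam et al.\ \cite{ADKS26} use it to separate decoders from shallow quantum circuits. Xie et al.\ \cite{Xie26} prove round lower bounds for looped models whose cache is computed from the raw tokens. Our caches may depend on the whole prefix. Pointer doubling in Transformers, which we use for the encoder, appears in \cite{SHT24}.

\paragraph{Communication with advice.} A cache is advice that depends on part of the input but not on the query. The same difficulty arises in P\u{a}tra\c{s}cu's multiphase problem \cite{Pat10}, where polynomial bounds are known under restrictions on adaptivity \cite{BL15,KW20}. Running one protocol on many related pointer instances is also central to the work of Viola and Wigderson \cite{VW09}. Conditionally independent copies are a standard device in information theory \cite{ZY98}.

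\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, $[a:b]=\{a,\dots,b\}$ and $\log=\log_2$. Total variation distance is $\TV$. Relative entropy $\KL$ and mutual information $I$ are in nats.

\subsection{Transformer}

A $p$-bit number is $j2^{-\lfloor p/2\rfloor}$ for an integer $j$ with $|j|<2^{p-1}$. As in \cite{CPW}, we assume $p\ge\log n$.

Position $t$ starts in a state determined by $t$ and its token. In each layer it derives from its state queries $\mathbf q_t^h$ ($h\in[H]$), keys $\mathbf k_t^\gamma$ and values $\mathbf v_t^\gamma$ ($\gamma\in[G]$). Each is a vector of $d$ many $p$-bit numbers. Head $h$ is assigned to a group $\gamma(h)$ and outputs
\begin{equation}\label{eq:attn}
\frac{\sum_{s\le t}e\big(\langle\mathbf q_t^h,\mathbf k_s^{\gamma(h)}\rangle\big)\,\mathbf v_s^{\gamma(h)}}{\sum_{s\le t}e\big(\langle\mathbf q_t^h,\mathbf k_s^{\gamma(h)}\rangle\big)}.
\end{equation}
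Here $e(x)$ is the $p$-bit number nearest to $\exp(x)$, the sums are exact, and $0/0=0$. The new state is a function of the old state and the $H$ outputs. The answer is a function of the final state of the last position. In an encoder the sums range over all positions.

In the lower bounds, the states may be of any size, and all position-wise maps are arbitrary and may depend on the position. The bounds are distributional, so they also apply to randomized models.

Fix a layer and the queries of one position. The \emph{summary} of a set $E$ of visible positions is the list of contributions of $E$ to the numerators and denominators in \eqref{eq:attn}. Each of these $H(d+1)$ sums fits in $3p$ bits. This gives the only property of attention that we use.

\begin{fact}\label{fact}
A summary has at most $B=6Hdp$ bits. It is determined by the queries and by the keys and values in $E$. The summaries of a partition of the visible positions determine the outputs of all heads.
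\end{fact}

Under the convention of \cite{CPW}, where each partial sum is a $p$-bit number, the fact holds with $B=2Hdp$. Our lower bounds therefore hold under that convention as well.

\subsection{Composition tasks}

\begin{definition}[$L$-sequential function composition \cite{CPW}]\label{def:comp}
Let $N_\ell=mn_1\cdots n_\ell$ for $\ell\in[0:L-1]$. The input consists of a start $z_0\in[m]$, tables $z_\ell:[N_{\ell-1}]\to[N_{\ell-1}]$ for $\ell\in[L]$, and a query $w\in[n_1]\times\dots\times[n_{L-1}]$. Define addresses
\[
a_1=z_0,\qquad a_{\ell+1}=(w_\ell-1)N_{\ell-1}+z_\ell(a_\ell)\in[N_\ell].
\]
The answer is $z_L(a_L)$. The prompt lists $z_L,\dots,z_1$ with one token per entry, then one token for $z_0$ and one for $w$.
\end{definition}

We list each table by decreasing address. Increasing order is equivalent, by reversing all labels.

\begin{definition}[Preimage parity with ratio $R$]\label{def:parity}
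Let $M_0=R^L$ and $M_j=R^{L+1-j}$ for $j\in[L]$. The input consists of $g_j:[M_j]\to[M_{j+1}]$ for $0\le j<L$ and $g_L:[M_L]\to\{0,1\}$. The answer is $\sum_{x\in[M_0]}g_L\circ\dots\circ g_0(x)\bmod2$. The prompt lists $g_0,\dots,g_L$ with one token per entry, followed by a fixed token.
\end{definition}

\section{The Prefill--Read Model}

The following model modifies the autoregressive communication model of \cite{CPW}. Communication among the earlier players is replaced by arbitrary caches of bounded size.

\paragraph{Input.} The prompt is cut into consecutive segments $E_L,\dots,E_0$, followed by the last token $w$. Player $j$ holds the content $y_j$ of $E_j$. A \emph{reader} holds $w$.

\paragraph{Prefill.} Player $j$ receives a cache $C_j=C_j(y_j,\dots,y_L)$ of $\kappa|E_j|$ bits. The function $C_j$ is arbitrary.

\paragraph{Communication.} There are $L$ rounds. In each round every player sends $B$ bits to the reader. The \emph{view} after a round consists of $w$ and all messages so far. In round $1$, the message of player $j$ is a function of $y_j$ and $w$. In a later round it is a function of $y_j$, $C_j$ and the view after the preceding round.

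\paragraph{Output.} The answer is a function of the view after round $L$.

\begin{lemma}[Reduction]\label{lem:red}
For every cut into segments, an $L$-layer decoder is simulated by a prefill--read protocol with $\kappa=2LGdp$ and $B=6Hdp$. So is an $L'$-layer decoder that generates $s$ tokens, if $L's\le L$.
\end{lemma}

\begin{proof}
Let $C_j$ contain the keys and values of $E_j$ in all layers. By causality it depends only on $y_j,\dots,y_L$. Suppose the view after round $t-1$ determines the state of the last position after $t-1$ layers, as it does for $t=1$. Then it determines that position's queries in layer $t$. In round $t$ each player sends its summary for these queries, and by Fact~\ref{fact} the new view determines the next state. Keys and values of the first layer depend only on tokens and positions, so round $1$ does not use the caches.

With generation, the reader also simulates the generated positions. It uses one round for each layer of each of the $s$ passes.
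\end{proof}

\section{Lower Bound for Sequential Composition}

In this section $m,n_1,\dots,n_{L-1}$ may be any integers \emph{at least} as large as in \eqref{eq:par}. The parameters of \cite{CPW} qualify, with $k$ and $q$ equal to their base parameter $K$.

\paragraph{Live addresses.} Put
\[
u_1=kq^{L-1},\qquad u_{\ell+1}=qN_{\ell-1}\quad(\ell\in[L-1]).
\]
Then $u_\ell\le N_{\ell-1}$, and we call $[u_\ell]$ the \emph{live} addresses of table $\ell$. If $z_0\in[u_1]$ and $w\in[q]^{L-1}$, every $a_\ell$ is live. We have $u_2/u_1=qm/u_1$, and $u_{\ell+1}/u_\ell=n_{\ell-1}$ for $\ell\ge2$. Hence
\begin{equation}\label{eq:growth}
u_{\ell+1}\ge kq^{L-\ell}u_\ell\qquad(\ell\in[L-1]).
\end{equation}

\paragraph{Hard distributions.} Call a distribution on prompts \emph{spread} if:
\begin{itemize}
\item $z_0$, $w$ and all table entries are mutually independent;
\item $z_0$ is uniform on $[u_1]$, $w$ is uniform on $[q]^{L-1}$, and the live entries of $z_L$ are uniform;
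\item for $\ell\in[L-1]$, the entry of $z_\ell$ at a uniformly random live address is uniform on $[N_{\ell-1}]$.
\end{itemize}
Uniformly random tables give one example. Under the equalities \eqref{eq:par} we have $N_{L-2}=ku_{L-1}$, which gives another: draw each live entry $z_{L-1}(a)$ uniformly from $[(a-1)k+1:ak]$, and all other entries uniformly. This second example is the distribution $\D$.

\paragraph{Segments.} Cut the prompt just before the live part of each of $z_{L-1},\dots,z_1$, just before $z_0$, and just before $w$. Then $|E_0|=1$ and $|E_1|=u_1$. For $2\le\ell<L$, the segment $E_\ell$ consists of the live part of $z_\ell$ and the non-live part of $z_{\ell-1}$. Thus $|E_\ell|\le u_\ell+N_{\ell-2}\le2u_\ell$. The length of $E_L$ plays no role.

\begin{theorem}\label{thm:cc}
Let $r\ge1$ be an integer, let $\kappa\ge\lceil\log N_{L-1}\rceil$, and suppose
\begin{equation}\label{eq:hyp}
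q\ge8r^2\kappa,\qquad k\ge(2r)^{L-1}LB.
\end{equation}
Under any spread distribution, a prefill--read protocol on these segments is correct with probability at most $L\eta+1/N_{L-1}$, where $\eta=\sqrt{2/r}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Apply Lemma~\ref{lem:red} and take $r=32L^2$. Then $8r^2\kappa=2^{14}L^5Gdp\le q$ and $(2r)^{L-1}LB\le(8L)^{2L}Hdp\le k$. Also $\kappa\ge p\ge\log n$. The success probability is at most $1/4+1/N_{L-1}$, and $N_{L-1}\ge q>12$.
\end{proof}

We now prove Theorem~\ref{thm:cc}. Fix the protocol, and fix the non-live entries arbitrarily. By independence this does not change the law of the rest. For $\ell\ge1$ we identify the content of $E_\ell$ with the vector $y_\ell\in[N_{\ell-1}]^{u_\ell}$ of live entries. Its law $\mu_\ell$ is a product distribution.

\paragraph{Sketches.} Let $T_\ell=\lceil rN_{\ell-1}/u_\ell\rceil$ for $\ell\in[L-1]$, so that
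\begin{equation}\label{eq:T}
rN_{\ell-1}\le T_\ell u_\ell\le2rN_{\ell-1}=2ru_{\ell+1}/q.
\end{equation}
For $\ell\in[L]$ define the index set
\[
F_\ell=[q]^{L-1}\times[u_1]\times[T_1]\times\dots\times[T_{\ell-1}].
\]

\begin{definition}\label{def:sketch}
An \emph{$\ell$-sketch} is a random bit string $\Theta_\ell$ of fixed length, jointly distributed with contents $Y_\ell,\dots,Y_L$. It lists versions $y_j^1,\dots,y_j^{T_j}$ of each table $j\in[\ell-1]$. An index $f=(w,z_0,t_1,\dots,t_{\ell-1})\in F_\ell$ thus defines a random prompt
\[
\pi_\ell(f)=(w,z_0,y_1^{t_1},\dots,y_{\ell-1}^{t_{\ell-1}},Y_\ell,\dots,Y_L).
\]
We require four properties.
\begin{itemize}
\item (\textbf{Marginals}) For each $f$, the tables of $\pi_\ell(f)$ have law $\mu_1\times\dots\times\mu_L$.
\item (\textbf{Consistency}) The view after $\ell$ rounds on $\pi_\ell(f)$ is a fixed function of $(\Theta_\ell,f)$. If $\ell\ge2$, so are the caches $C_0,\dots,C_{\ell-1}$.
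\item (\textbf{Length}) $\Theta_\ell$ has at most $3u_\ell/r$ bits.
\item (\textbf{Cover}) Given $\Theta_\ell$, let $\alpha_\ell$ be the law of the address $a_\ell$ in $\pi_\ell(f)$ for uniform $f\in F_\ell$. Then $\E\,\TV(\alpha_\ell,\unif[u_\ell])\le(\ell-1)\eta$.
\end{itemize}
\end{definition}

The address $a_\ell$ depends only on $z_0$, on $w_1,\dots,w_{\ell-1}$ and on tables $1,\dots,\ell-1$. So $\alpha_\ell$ is indeed determined by $\Theta_\ell$. Theorem~\ref{thm:cc} follows from the next two lemmas.

\begin{lemma}\label{lem:suffices}
If an $L$-sketch exists, the protocol is correct with probability at most $L\eta+1/N_{L-1}$.
\end{lemma}

\begin{lemma}[Main lemma]\label{lem:exists}
An $\ell$-sketch exists for every $\ell\in[L]$.
\end{lemma}

Both proofs use a standard change-of-measure inequality (compare \cite[Chapter~4]{BLM13}), proved in Section~\ref{sec:tech}.

\begin{lemma}\label{lem:transport}
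Let $\mu$ be a product distribution on a finite product space with $s$ coordinates. Let $\Phi$ be a finite nonempty set of functions of the form $\varphi(v)=\frac1s\sum_i\varphi_i(v_i)$, with every $\varphi_i$ valued in $[0,1]$. For every distribution $\nu$,
\[
\E_{v\sim\nu}\ \max_{\varphi\in\Phi}\Big(\varphi(v)-\E_\mu\varphi\Big)\le\sqrt{\frac{\KL(\nu\|\mu)+\ln|\Phi|}{2s}}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:suffices}]
By the marginals property, the success probability is the expected fraction of $f\in F_L$ for which the protocol is correct on $\pi_L(f)$.

Condition on $\Theta_L$. This fixes the address and the output for every $f$. For $a\in[u_L]$, let $\varphi_a$ be the distribution of the output among the indices with address $a$. If there are no such indices, let it be uniform. The fraction of correct answers is
\[
\sum_a\alpha_L(a)\varphi_a(Y_L(a))\le\TV(\alpha_L,\unif[u_L])+\varphi(Y_L),
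\qquad\varphi(y)=\frac1{u_L}\sum_a\varphi_a(y(a)).
\]
The entries are uniform under $\mu_L$, so $\E_{\mu_L}\varphi\le1/N_{L-1}$.

Apply Lemma~\ref{lem:transport} with $\Phi=\{\varphi\}$ and with $\nu$ the conditional law of $Y_L$. The average of $\KL(\nu\|\mu_L)$ over $\Theta_L$ is $I(Y_L;\Theta_L)\le3u_L/r$. By concavity of the square root,
\[
\E\,\varphi(Y_L)\le1/N_{L-1}+\sqrt{3/(2r)}\le1/N_{L-1}+\eta.
\]
The cover property bounds the expectation of the other term by $(L-1)\eta$.
\end{proof}

It remains to prove Lemma~\ref{lem:exists}, which we do by induction on $\ell$.

\subsection{The initial step}

Draw $(Y_1,\dots,Y_L)$ from $\mu_1\times\dots\times\mu_L$. Let $\Theta_1$ list the first-round messages of players $1,\dots,L$ for every $w\in[q]^{L-1}$. These messages do not depend on $z_0$. The first message of player $0$ is a function of $(z_0,w)$, so consistency holds. The length is $LBq^{L-1}=LBu_1/k\le u_1/r$. The address $a_1=z_0$ is exactly uniform on $[u_1]$.

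\subsection{Inductive step}

Suppose we have an $\ell$-sketch with $\ell<L$. Write $X=(Y_{\ell+1},\dots,Y_L)$ and $T=T_\ell$. Note that $F_{\ell+1}=F_\ell\times[T]$.

\subsubsection*{Step 1: Drawing the versions of table $\ell$}

Let $\nu$ be the conditional law of $Y_\ell$ given $(X,\Theta_\ell)$. Given $(X,\Theta_\ell)$, draw $y_\ell^1,\dots,y_\ell^T$ independently from $\nu$. For every $t\in[T]$,
\begin{equation}\label{eq:same}
(\Theta_\ell,y_\ell^t,X)\quad\text{has the same law as}\quad(\Theta_\ell,Y_\ell,X).
\end{equation}
The versions of tables $1,\dots,\ell-1$ are part of $\Theta_\ell$. Hence $\pi_{\ell+1}(f,t)$ has the same law as $\pi_\ell(f)$, which proves the marginals property.

\subsubsection*{Step 2: Recording one more round}

By \eqref{eq:same}, the functions in the consistency property of $\Theta_\ell$ remain correct when $Y_\ell$ is replaced by $y_\ell^t$. So the view after $\ell$ rounds on $\pi_{\ell+1}(f,t)$ is determined by $(\Theta_\ell,f)$ and does not depend on $t$. If $\ell\ge2$, the same holds for $C_0,\dots,C_{\ell-1}$.

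The input and cache of a player $j>\ell$ are functions of $X$. Its message in round $\ell+1$ therefore does not depend on $t$ either. Let $\Theta_{\ell+1}$ consist of:
\begin{enumerate}
\item[(i)] the string $\Theta_\ell$;
\item[(ii)] for each $t\in[T]$, the version $y_\ell^t$ and its cache $C_\ell(y_\ell^t,X)$, and if $\ell=1$ also the caches $C_0(z_0,y_1^t,X)$ for all $z_0\in[u_1]$;
\item[(iii)] for each $f\in F_\ell$, the messages of players $\ell+1,\dots,L$ in round $\ell+1$.
\end{enumerate}
For every $(f,t)$, items (i) and (ii) determine the view after $\ell$ rounds and the inputs and caches of players $0,\dots,\ell$. They thus determine the next messages of these players. Item (iii) supplies the other messages. This proves consistency.

\subsubsection*{Step 3: Bounding the length}

We show that each item has at most $u_{\ell+1}/r$ bits.

Item (i) has at most $3u_\ell/r$ bits, and $3u_\ell\le u_{\ell+1}$ by \eqref{eq:growth}.

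In item (ii), each $t$ contributes at most $\kappa u_\ell+2\kappa u_\ell+\kappa u_\ell$ bits. By \eqref{eq:T} and \eqref{eq:hyp}, the total is at most
\[
4\kappa Tu_\ell\le8r\kappa u_{\ell+1}/q\le u_{\ell+1}/r.
\]

For item (iii), \eqref{eq:T} gives $T_j\le2ru_{j+1}/(qu_j)$. The product of these bounds telescopes, and then \eqref{eq:growth} gives
\[
|F_\ell|=q^{L-1}u_1\prod_{j<\ell}T_j\le(2r)^{\ell-1}q^{L-\ell}u_\ell\le(2r)^{L-2}u_{\ell+1}/k.
\]
The item has at most $LB|F_\ell|$ bits, which is at most $u_{\ell+1}/r$ by \eqref{eq:hyp}.

\subsubsection*{Step 4: Covering the next table}

Let $\beta$ be the empirical distribution of the $Tu_\ell$ entries $y_\ell^t(a)$, where $t\in[T]$ and $a\in[u_\ell]$. Condition on $(X,\Theta_\ell)$ and apply Lemma~\ref{lem:transport} to $\nu^{\otimes T}$ and $\mu_\ell^{\otimes T}$. Take for $\Phi$ the functions $\beta(A)$, one for each $A\subseteq[N_{\ell-1}]$.

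Since the distribution is spread, $\beta(A)$ has mean $|A|/N_{\ell-1}$ under $\mu_\ell^{\otimes T}$. So the maximum in the lemma equals $\TV(\beta,\unif[N_{\ell-1}])$. By \eqref{eq:T}, $\ln|\Phi|\le N_{\ell-1}\le Tu_\ell/r$. Since $Y_\ell$ and $X$ are independent,
\[
\E\,\KL(\nu^{\otimes T}\|\mu_\ell^{\otimes T})=T\,I(Y_\ell;X,\Theta_\ell)=T\,I(Y_\ell;\Theta_\ell\mid X)\le3Tu_\ell/r.
\]
Averaging over the conditioning and using concavity, we get
\begin{equation}\label{eq:beta}
\E\,\TV(\beta,\unif[N_{\ell-1}])\le\sqrt{\frac{3/r+1/r}{2}}=\eta.
\end{equation}

Now fix $\Theta_{\ell+1}$ and draw $(f,t)$ uniformly from $F_{\ell+1}$. The variables $a_\ell$, $t$ and $w_\ell$ are independent, because $a_\ell$ does not depend on the other two coordinates. If $a_\ell$ were uniform, $y_\ell^t(a_\ell)$ would have law $\beta$. The address $a_{\ell+1}$ encodes the pair $(w_\ell,y_\ell^t(a_\ell))$ through a bijection from $[q]\times[N_{\ell-1}]$ to $[u_{\ell+1}]$. Therefore
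\[
\TV(\alpha_{\ell+1},\unif[u_{\ell+1}])\le\TV(\alpha_\ell,\unif[u_\ell])+\TV(\beta,\unif[N_{\ell-1}]).
\]
By induction and \eqref{eq:beta}, the right side has expectation at most $\ell\eta$. This completes the proof of Lemma~\ref{lem:exists}. \qed

\subsection{Proof of the remaining technical lemma}\label{sec:tech}

\begin{proof}[Proof of Lemma~\ref{lem:transport}]
We may assume that $\KL(\nu\|\mu)$ is finite. Let $Z(v)$ denote the maximum, and let $\lambda>0$. Hoeffding's lemma, applied to each $\varphi$, gives $\E_\mu e^{\lambda Z}\le|\Phi|e^{\lambda^2/(8s)}$. By Jensen's inequality,
\[
\lambda\E_\nu Z-\KL(\nu\|\mu)=\E_{v\sim\nu}\ln\frac{e^{\lambda Z(v)}\mu(v)}{\nu(v)}\le\ln\E_\mu e^{\lambda Z}\le\ln|\Phi|+\frac{\lambda^2}{8s}.
\]
Solve for $\E_\nu Z$ and take the infimum over $\lambda$.
\end{proof}

\section{Lower Bound for Preimage Parity}

Fix an $L$-layer decoder with $Hdp\le R/(1600L)$. With $B=6Hdp$ we have
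\begin{equation}\label{eq:R}
R\ge256LB+2.
\end{equation}
The functions $g_0,\dots,g_L$ are independent and uniform. Call a $\{0,1\}$-valued function \emph{balanced} if its mean lies in $[1/4,3/4]$. For a $\{0,1\}$-valued function $b$ on the codomain of $g_j$, put
\[
\chi_j(b)=\prod_{x\in[M_0]}(-1)^{b(g_j\circ\dots\circ g_0(x))}.
\]
The answer, written as a sign, is $\chi_L(\mathrm{id})$, and the identity on $\{0,1\}$ is balanced. For $j\in[L]$, let $S_j$ consist of $g_j$ and the states of its tokens after layers $0,\dots,j-1$. Write $g_{<j}=(g_0,\dots,g_{j-1})$.

\begin{lemma}\label{lem:rect}
Let $j\in[L]$. Fix one or more continuations of the prompt $g_0,\dots,g_j$, with $s$ tokens in total. Let $\psi\in[-1,1]$ be a function of the states of these tokens after layers $0,\dots,j$. Then $\psi$ is a sum of at most $2^{2LBs}$ products $U(g_{<j})V(S_j)$ with $|U|,|V|\le1$.
\end{lemma}

\begin{proof}
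Give Alice $g_{<j}$ and give Bob $S_j$. Alice holds a prefix, so she knows all its keys and values. Bob knows the keys and values of the tokens of $g_j$ in layers $1,\dots,j$.

The initial states of the $s$ tokens are fixed. For each of the layers $1,\dots,j$ in turn, both parties announce their summaries for the queries of each of these tokens. By Fact~\ref{fact}, the transcript determines the next states of all $s$ tokens, and hence their next queries. So $\psi$ is determined by a transcript of at most $2LBs$ bits. The indicator of a given transcript is a function of Alice's input times a function of Bob's input. Sum over transcripts.
\end{proof}

\begin{lemma}\label{lem:corr}
For every $j\in[L]$, every balanced $b$, and all $U,V$ with values in $[-1,1]$,
\[
\big|\E[\chi_j(b)\,U(g_{<j})\,V(S_j)]\big|\le2\cdot2^{-M_j/64}.
\]
\end{lemma}

\begin{proof}
We use induction on $j$. Denote the left side by $\delta$. Let $g_j'$ be an independent copy of $g_j$, and define $S_j'$ from $(g_{<j},g_j')$. Put $b'=(b\circ g_j)\oplus(b\circ g_j')$, a function on $[M_j]$. The product of the two copies of $\chi_j(b)$ is $\chi_{j-1}(b')$. Cauchy--Schwarz over $g_{<j}$ removes $U$ and gives
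\begin{equation}\label{eq:cs}
\delta^2\le\E_{g_j,g_j'}\Big|\E_{g_{<j}}\big[\chi_{j-1}(b')\,V(S_j)\,V(S_j')\big]\Big|.
\end{equation}
If $b$ has mean $\theta$, the values of $b'$ are independent bits of mean $2\theta(1-\theta)\in[3/8,1/2]$. By Hoeffding's inequality, $b'$ is unbalanced with probability at most $2e^{-M_j/32}\le2\cdot2^{-M_j/32}$.

Fix $g_j,g_j'$ such that $b'$ is balanced. We claim that the inner term of \eqref{eq:cs} is at most $2\cdot2^{-M_j/32}$.

If $j=1$, then $S_1$ and $S_1'$ do not depend on $g_0$. The values of $g_0$ are independent, so the inner term is at most $|\E\chi_0(b')|\le2^{-M_0}=2^{-M_1}$.

If $j\ge2$, apply Lemma~\ref{lem:rect} with index $j-1$ to the two continuations $g_j$ and $g_j'$. It writes $V(S_j)V(S_j')$ as a sum of at most $2^{4LBM_j}$ products of a bounded function of $g_{<j-1}$ and a bounded function of $S_{j-1}$. Apply the inductive hypothesis to each product. Since $M_{j-1}=RM_j$, the inner term is at most
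\[
2^{4LBM_j}\cdot2\cdot2^{-RM_j/64}\le2\cdot2^{-M_j/32},
\]
where we used \eqref{eq:R}. This proves the claim.

Adding the balanced and unbalanced cases gives $\delta^2\le4\cdot2^{-M_j/32}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:parity}(a)]
Let $\psi\in\{-1,1\}$ be the output of the decoder. Apply Lemma~\ref{lem:rect} with $j=L$ to the fixed last token, and Lemma~\ref{lem:corr} to each resulting product. Since $M_L=R$, \eqref{eq:R} gives
\[
|\E[\chi_L(\mathrm{id})\psi]|\le2^{2LB}\cdot2\cdot2^{-R/64}\le2\cdot2^{-R/128}.
\]
The success probability is $\frac12+\frac12\E[\chi_L(\mathrm{id})\psi]$.
\end{proof}

\appendix
\section{Constructions and missing proofs from Section~\ref{sec:app}}\label{app}

\paragraph{Matching head.} We use a variant of the retrieval head in \cite{CPW}. Each position chooses a label $b\in[0:n]$ and uses the key $(1,b,b^2)$. A head aimed at label $a$ uses the query $-p(a^2,-2a,1)$. The score is $-p(a-b)^2$, so the rounded weight is $1$ if $a=b$ and $0$ otherwise. The head returns the mean value over the visible positions with label $a$. When labels are positions, this is a lookup.

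All these numbers are representable with $p=O(\log n)$. The constructions below keep $O(H)$ numbers per position, and they tolerate rounding the head outputs to this precision.

\paragraph{Proof of Theorem~\ref{thm:main}(b).} The first three constructions work for all parameters and all prompts.
\begin{enumerate}
\item \emph{$L+1$ layers with $G=H=1$} \cite{CPW}. The last token looks up $z_0$ in layer $1$ and $z_\ell(a_\ell)$ in layer $\ell+1$. In particular it knows $a_\ell$ after layer $\ell$.

\item \emph{$L$ layers with $G=H=n_\ell$, for any $\ell\in[L-1]$.} In layer $1$, the token holding $z_\ell(a)$ looks up the $n_\ell$ entries of $z_{\ell+1}$ that can follow it, one for each value of $w_\ell$. In layer $\ell+1$ it offers them as values, one per group. The last token proceeds as in item 1 through layer $\ell$. In layer $\ell+1$ it reads all groups at address $a_\ell$ and keeps the value selected by $w_\ell$. From then on it is one layer ahead. Taking $\ell=L-1$ gives $G=H=q$.

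\item \emph{$L$ layers with $G=1$ and $H=m+1$.} The last token reads $z_0$ and all of $z_1$ in layer $1$, and is then one layer ahead.

\item \emph{$L$ layers with $G=1$ and $H=k+1$, on the support of $\D$.} After $L-1$ layers the last token knows the live address $a_{L-1}$. There are only $k$ candidates for $z_{L-1}(a_{L-1})$, and hence for $a_L$. In layer $L$ it reads $z_{L-1}(a_{L-1})$ with one head and the $k$ candidate entries of $z_L$ with the others.
\end{enumerate}
Since $mn_1\cdots n_{L-1}\le n$, one of items 2 and 3 has $H\le n^{1/L}+1$. This is the general upper bound quoted in the introduction.

\paragraph{Proof of Theorem~\ref{thm:parity}(b).} Let $c_0\equiv1$, and for $j\ge1$ let $c_j(v)$ be the parity of the number of preimages of $v$ under $g_{j-1}\circ\dots\circ g_0$. We arrange that entry $v$ of $g_j$ knows $c_j(v)$ after layer $j$.

In layer $j$, each entry of $g_j$ takes its own position as label, with value $0$. Each entry $u$ of $g_{j-1}$ with $c_{j-1}(u)=1$ takes the label of entry $g_{j-1}(u)$ of $g_j$, with value $1$. All other positions take label $0$. Entry $v$ aims at its own label and receives $s/(s+1)$, where $s$ is the number of entries $u$ that chose it. This determines $s$, and $c_j(v)=s\bmod2$. In layer $L+1$, the last token counts in the same way the entries $v$ with $c_L(v)=g_L(v)=1$.

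To save a layer, let the last token aim $R$ heads at the $R$ labels of $g_L$ in layer $L$. Entry $v$ places $g_L(v)$ in a second value coordinate, which is $0$ at all other positions. The last token then learns every $c_L(v)$ and every $g_L(v)$.

\paragraph{Proof of Corollary~\ref{cor:gqa}.} Take $q=\lceil\log^{c+1}k\rceil$ in Theorem~\ref{thm:main}, with the promise that the prompt lies in the support of $\D$. Then $\log n=\Theta(\log k)$, and $k$ equals $n^{1/L}$ up to a polylogarithmic factor. For large $k$ we have $\log^cn\le q/(8L)^5$, so part (a) forces $H=\Omega(k/\log^cn)$. Part (b) gives both upper bounds.

\paragraph{Proof of Corollary~\ref{cor:depth}.} Use preimage parity with $R=\lfloor(n/3)^{1/L}\rfloor$. For large $n$ we have $R\ge\frac14\log^{c+2}n\ge1600L\log^cn$, so Theorem~\ref{thm:parity} gives the claims about decoders.

For the encoder, each entry of $g_L$ stores its bit, and every other entry stores the position of its successor. In each layer, an entry that stores a position replaces it with whatever is stored there. After $\lceil\log(L+1)\rceil$ layers, entry $x$ of $g_0$ stores $g_L\circ\dots\circ g_0(x)$. One counting layer finishes the computation.

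\paragraph{Proof of Corollary~\ref{cor:cot}.} The lower bound follows from the second part of Lemma~\ref{lem:red}, exactly as Theorem~\ref{thm:main}(a) follows from the first. For the upper bound, perform the $L+1$ lookups of item 1 at a rate of $L'$ per pass. Each intermediate token records $w$, the current table and the current address, which takes $O(\log n)$ bits.

\end{document}
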